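# The Exact Price of Gradient Staleness in Anytime Minibatch Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Anytime Minibatch with Delayed Gradients (AMB-DG), workers return a random number of gradients per epoch, $\bar b$ on average, and these gradients are $\tau$ epochs old. For smooth convex objectives, existing regret bounds add a delay penalty to a statistical term of order $\sqrt m$, where $m$ is the expected number of samples. We ask how much of this penalty is unavoidable, and we determine the minimax regret with its sharp constant. Let $L$ be the smoothness, $\sigma^2$ the gradient variance and $C$ the distance to the optimum. To first order, staleness costs nothing as long as

$$(\tau+1)\bar b\le\frac{1+\sqrt{17}}2\cdot\frac{\sigma\sqrt m}{LC}.$$

Exceeding this threshold by a factor $u$ multiplies the regret by $(u+1/u)/2$. Fluctuations of the minibatch size cost nothing on either side of the threshold. The same law holds for bounded random delays, with the threshold set by the best constant in a discrete Hardy-type inequality. Without gradient noise, the result is an identity for every horizon and every joint law of minibatch sizes and delays.

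## I. Introduction

A master that learns from data streaming into many workers faces two obstacles. Some workers are slow, and messages take time to travel. Anytime Minibatch [2] deals with the first by giving every worker the same compute time and accepting a minibatch of variable size. Al-Lawati and Draper [1] deal with the second by letting workers continue with an old parameter while messages are in transit. They call the resulting scheme AMB-DG.

Both features appear as costs in the regret bound of [1]. Staleness adds a term proportional to $(\tau+1)^2\bar b^2\log T$ over $T$ epochs. Stragglers multiply the variance term by the ratio of the mean minibatch to the smallest one. Other analyses of delayed gradients have a penalty that is linear in $\tau$ [5], [6]. Bounds that hold up to constant factors, however, cannot say whether a given link costs one percent more regret or twice the regret. They also cannot say whether the costs of delay and noise really add.

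In this paper we compute the smallest regret that any master can guarantee in the unconstrained AMB-DG system. The two costs do not add. The regret is a Huber function of $C$, with a sharp transition between a regime where delay is free and one where it is not. We then treat random communication times, an extension proposed in [1]. The whole schedule turns out to enter the regret through $m$ and one further number, which a scalar recursion computes.

Sec. II discusses earlier work. Sec. III sets up the system and our scheme. Sec. IV treats fixed staleness and Sec. V treats random staleness. Sec. VI evaluates the formulas and Sec. VII concludes. All proofs are in the appendices.

## II. Related Work

One line of work studies how rates scale with delay. Agarwal and Duchi [3] show that smoothness makes a fixed delay asymptotically negligible. Dekel et al. [4] obtain regret of optimal order by using large minibatches and dropping the samples that arrive during communication. A penalty linear in $\tau$ is proved for delayed SGD on quadratics in [5] and on general smooth objectives in [6]. Lower bounds in terms of the depth of the computation are given in [7]. Accelerated methods for arbitrary and for fixed delays are developed in [8] and [9]. These results hold up to constant or logarithmic factors.

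A second line seeks exact constants, without delay and for the final iterate. Kim and Fessler [10], [11] analyze the optimized gradient method and its generalizations, and Drori [12] proves the matching lower bound. Grimmer and Shen [13] find the exact worst case of the last iterate of SGD and optimize its step sizes. Regret differs from these criteria because every iterate is charged, with a weight set by the delays. To our knowledge, its exact dependence on those delays has not been determined for smooth stochastic objectives.

We borrow several tools. Our update has the form of the generalized method of [11], and we analyze it with a potential function in the style of [14]. Our hard functions are a robust version of Drori's family [12], which already supplies the numerator and denominator of (5) below. We hide them by a random rotation as in [7], add a norm term as in [15], and use rare informative samples as in [16]. What is new is the exact duality for arbitrary weights, and the matching upper and lower bounds on how delay and noise combine.

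## III. The Scheme

### A. System Model

The goal is to minimize $F(w)=\mathbb E_P[f(w,x)]$ over $\mathbb R^d$. Put $w(t)=0$ for $t\le1$. In epoch $t\ge 1$ the workers together draw $b(t)\ge1$ fresh samples from $P$. They evaluate the loss and gradient of each sample at $w(t-\tau(t))$, where $\tau(t)\ge0$ is an integer. The master receives these results and $\tau(t)$, and then chooses $w(t+1)$. A *scheme* is any rule, possibly randomized, for making this choice.

The *schedule* $(b(t),\tau(t))_{t\ge1}$ is random and independent of the data. Its law is known and $\mathbb E\,b(t)<\infty$. In [1], $\tau(t)=\tau=\lceil T_c/T_p\rceil$, where $T_c$ is the round-trip time and $T_p$ is the epoch length.

The *depth* of $w(t)$ is the number of successive round trips behind it:

$$D(t)=0\quad(t\le1),\qquad D(t+1)=\max\{D(t),\,D(t-\tau(t))+1\}.$$

### B. Algorithmic Description

The master moves through points $y_0,y_1,\dots$ and broadcasts each one for one or more epochs.

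*Parameter update.* Start from $y_0=z_0=0$. Given an estimate $\hat g_k$ of $\nabla F(y_k)$, set

$$z_{k+1}=z_k-\frac{a_k}L\hat g_k,\qquad y_{k+1}=\frac{A_ky_k+a_{k+1}z_{k+1}-\gamma_k\hat g_k/L}{A_k+a_{k+1}}.\tag{1}$$

The first rule is Euclidean dual averaging, and the second adds momentum. The coefficients are deterministic and are specified in Appendix B.

*Warm-up phase.* For $k<k_0$, the estimate $\hat g_k$ is the average gradient of the first epoch evaluated at $y_k$. Thus $w(t)=y_{D(t)}$, and the master advances as fast as the network permits.

*Steady phase.* Let $\bar\tau$ bound the staleness. For $k\ge k_0$, the master holds $y_k$ for $\bar\tau+\ell$ epochs. The last $\ell$ of these are certainly evaluated at $y_k$. The estimate $\hat g_k$ is the sum of their gradients divided by their *expected* number of samples.

The warm-up phase attains the optimal delay constant while slowly building up momentum. That momentum lets the steady phase use long rounds, which waste almost no samples.

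## IV. Convergence Results

Following [1], we score new samples against the master's newest parameter. Each sample is independent of that parameter, so we write the regret directly in terms of $F$:

$$R(T)=\sum_{t=1}^Tb(t+1)\big[F(w(t+1))-F(w^*)\big].$$

We call this the *master-side* regret. Our theorems also cover the *worker-side* regret $\sum_{t=1}^Tb(t)[F(w(t-\tau(t)))-F(w^*)]$, which applies when the workers make the predictions.

### A. Preliminaries

Fix $L,C>0$ and $\sigma\ge0$. An *instance* consists of a distribution $P$ and convex differentiable losses $f(\cdot,x)$ such that:

- $\nabla F=\mathbb E\nabla f$ is $L$-Lipschitz;
- $F$ has a minimizer with $\|w^*\|\le C$;
- $\mathbb E\|\nabla f(w,x)-\nabla F(w)\|^2\le\sigma^2$ for all $w$.

For either kind of regret, the minimax value is

$$R^*=\sup_d\ \inf_{\text{schemes}}\ \sup_{\text{instances}}\ \mathbb E[R(T)].$$

The minibatches are *$\rho$-regular* if the $b(t)$ are i.i.d. with mean $\bar b$, are independent of the staleness sequence, and satisfy $\mathbb E[b(t)^2]\le\rho\bar b^2$ and $\mathbb E[1/b(t)]\le\rho/\bar b$. In that case we put $m=T\bar b$.

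For $\Lambda>0$ define

$$H(\Lambda)=\begin{cases}\sigma C\sqrt m,& L\Lambda C\le\sigma\sqrt m,\\[4pt] \dfrac{L\Lambda C^2}2+\dfrac{\sigma^2m}{2L\Lambda},& L\Lambda C>\sigma\sqrt m.\end{cases}\tag{2}$$

Optimizing over one variable gives two equivalent forms, one for each direction of the proof:

$$H(\Lambda)=\min_{0<\eta\le1/(L\Lambda)}\Big[\frac{C^2}{2\eta}+\frac{\eta\sigma^2m}2\Big]=\max_{C_1^2+C_2^2=C^2}\Big[\frac{L\Lambda C_1^2}2+\sigma C_2\sqrt m\Big].\tag{3}$$

### B. Regret Analysis

**Theorem IV.1.** *For every $\varepsilon>0$ and $\rho\ge1$ there is $M=M(\varepsilon,\rho)$ with the following property. Suppose the minibatches are $\rho$-regular, the staleness is a constant $\tau$, $T\ge M(\tau+1)$, and $\sigma\le LC\sqrt m/M$. Then*

$$1-\varepsilon\le\frac{R^*}{H\big((\tau+1)\bar b/\kappa\big)}\le1+\varepsilon,\tag{4}$$

*where $\kappa=(1+\sqrt{17})/2$ for the master-side regret and $\kappa=1$ for the worker-side regret.*

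The condition on $T$ says that the run contains many round trips. The condition on $\sigma$ says that $\sigma C\sqrt m$ is small compared with $LC^2m/2$, the guarantee obtained by never updating. Since $M$ does not depend on $\tau$ or $\bar b$, either may grow with $T$. The theorem therefore covers both branches of (2) and the transition between them. It is proved in Appendix D.

### C. Discussion

Let $u=LC(\tau+1)\bar b/(\kappa\sigma\sqrt m)$. Up to a factor $1+o(1)$, the regret is $\sigma C\sqrt m$ for $u\le1$, and $(u+1/u)/2$ times that for $u\ge1$. At $u=1$, delay alone would force a regret of $\frac12\sigma C\sqrt m$ on noise-free instances. Yet it adds nothing to the leading term of the worst-case regret.

The last form in (3) explains why. A hard instance has a single budget $C^2$. The part spent on exploiting the delay yields regret quadratic in $C_1$, while the part hidden in noise yields regret linear in $C_2$. For $u\le1$, no transfer from the second part to the first is profitable.

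The law of $b(t)$ enters the leading term only through its mean. So the minimax regret has no counterpart of the straggler factor in the bound of [1]. Moreover, when $T_c$ is a multiple of $T_p$, the quantity $(\tau+1)\bar b$ is the expected number of samples processed in $T_c+T_p$ seconds. The condition $u\le1$ is therefore an explicit latency budget.

Our class of instances differs from that of [1] in two ways. We have no constraint set, and we require smoothness of $F$ only, not of each loss. All our upper bounds, and Theorem V.1 in full, remain valid when each loss is $L$-smooth. Our lower bound for the noise term uses losses outside that smaller class.

## V. Extension to Random Communication Times

For a general schedule, let $B_k$ be the expected number of samples scored against parameters of depth $k$. On the master side and the worker side, respectively,

$$B_k=\mathbb E\sum_{t=1}^Tb(t+1)\mathbf 1\{D(t+1)=k\},\qquad B_k=\mathbb E\sum_{t=1}^Tb(t)\mathbf 1\{D(t-\tau(t))=k\}.$$

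For any nonnegative sequence $B$, define

$$\Lambda(B)=\sup_{N\ge0}\ \ \sup_{c_0>\dots>c_{N+1}>0}\ \frac{\sum_{k=0}^NB_k(c_k+c_{k+1})}{\sum_{k=0}^Nc_k^2/(c_k-c_{k+1})}.\tag{5}$$

This number plays the role of an effective count of samples in transit. By Lemma A.1, it can be computed by bisection on a scalar recursion.

**Theorem V.1.** *If $\sigma=0$, then for every $T\ge1$, every law of the schedule, and either kind of regret,*

$$R^*=\tfrac12L\,\Lambda(B)\,C^2.$$

Here the minibatch sizes and delays may be unbounded and arbitrarily dependent. By Lemma A.2, $\Lambda(B)$ lies between $1/2$ and $8$ times $\max_k(B_0+\dots+B_k)/(k+1)^2$. Early delays are therefore expensive, while $B_k$ may grow linearly in $k$ at bounded total cost. The latter fact is akin to the summability of $k\,(F(y_k)-F(w^*))$ for accelerated methods [17].

**Theorem V.2.** *For every $\varepsilon>0$, $\rho\ge1$ and integer $\bar\tau\ge0$ there is $M$ with the following property. Suppose the minibatches are $\rho$-regular, $\tau(t)\le\bar\tau$ for all $t$, $T\ge M$, and $\sigma\le LC\sqrt m/M$. Then, for either kind of regret,*

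$$1-\varepsilon\le R^*/H(\Lambda(B))\le1+\varepsilon.$$

Both theorems are proved in Appendices B and C.

**Corollary V.3.** *If in addition the $\tau(t)$ are i.i.d., then Theorem V.2 holds for the master-side regret with $\Lambda(B)$ replaced by $\mu\bar b/\kappa$, where $\kappa=(1+\sqrt{17})/2$ and*

$$\mu=\sum_{j\ge0}\ \prod_{i=0}^{j-1}\mathbb P(\tau(1)>i)\ \le\ 1+\mathbb E\,\tau(1).$$

Constant staleness gives $\mu=\tau+1$. Thus, to first order, independent jitter around a fixed mean staleness never increases the minimax regret.

## VI. Numerical Illustration

The figures here are evaluations of the formulas, not experiments. The linear regression experiment of [1] uses $\tau=4$ and $\bar b\approx600$. For a long run with this schedule, the master-side value is $\Lambda\approx3000/2.562\approx1171$. The noise-free minimax regret is about $586\,LC^2$, and staleness is free to first order once $\sqrt m\ge1171\,LC/\sigma$. Exceeding the threshold by a factor of two costs $25\%$.

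If the staleness is instead i.i.d. uniform on $\{0,\dots,8\}$, its mean is unchanged, but $\mu$ falls from $5$ to $3.46$.

## VII. Conclusion

We determined the minimax regret of the unconstrained AMB-DG system, exactly when gradients are noise-free and with the sharp leading constant otherwise. The schedule matters only through $m$ and $\Lambda(B)$, and it is free to first order until $\Lambda(B)$ reaches $\sigma\sqrt m/(LC)$.

Our scheme uses knowledge of $L$, $C$, $\sigma$, $T$ and the law of the schedule, and we have not optimized $M$. The sharp constants with a constraint set, with individually smooth noisy losses, or with local steps at the workers are not settled here.

## Appendix A. The Constant $\Lambda$

In all appendices we take $L=1$, which amounts to dividing $f$, $\sigma$ and the regret by $L$.

**Lemma A.1.** *For $\lambda>0$ put $A^*_{-1}=0$ and*

$$a^*_k=1+\sqrt{1+2A^*_{k-1}-B_k/\lambda},\qquad A^*_k=A^*_{k-1}+a^*_k-B_k/\lambda.\tag{6}$$

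*Then $\lambda\ge\Lambda(B)$ if and only if every radicand and every $A_k^*$ is nonnegative. In that case*

$$(a^*_k)^2=a^*_k+A^*_{k-1}+A^*_k.\tag{7}$$

*Proof.* Let $I_{-1}=0$, and let $I_N$ be the infimum of

$$\frac12\sum_{k=0}^N\Big[\frac{c_k^2}{c_k-c_{k+1}}-\frac{B_k}\lambda(c_k+c_{k+1})\Big]$$

over $c_0>\dots>c_{N+1}=1$. This expression is homogeneous of degree one in $c$. Hence $\lambda\ge\Lambda(B)$ exactly when all $I_N\ge0$.

Suppose $I_{N-1}$ is finite and write $c_N=1+y$. By homogeneity,

$$\begin{aligned}I_N&=\inf_{y>0}\Big[(1+y)I_{N-1}+\frac{(1+y)^2}{2y}-\frac{B_N(2+y)}{2\lambda}\Big]\\&=I_{N-1}+1-\frac{B_N}\lambda+\frac12\inf_{y>0}\Big[y\Big(1+2I_{N-1}-\frac{B_N}\lambda\Big)+\frac1y\Big].\end{aligned}$$

The last term is $-\infty$ if the coefficient of $y$ is negative. Otherwise it is the square root of that coefficient. So $I_N=A^*_N$ as long as the radicands are nonnegative, and $I_N=-\infty$ at the first negative one. This proves the equivalence. Expanding $(a_k^*-1)^2$ and using the second equation of (6) gives (7). ∎

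**Lemma A.2.** *Let $\kappa=(1+\sqrt{17})/2$ and $q=1-1/\kappa$.*

*(a) $\Lambda$ is positively homogeneous. If every partial sum of $B$ is at most that of $B'$, then $\Lambda(B)\le\Lambda(B')$. Also $\max\{B_0,B_1/4\}\le\Lambda(B)\le\sup_kB_k$.*

*(b) If $B_0=0$, $B_1=\dots=B_N=1$ and all $B_k\le1$, then $(1-q^N)/\kappa\le\Lambda(B)\le1/\kappa$.*

*(c) With $S=\sup_k(B_0+\dots+B_k)/(k+1)^2$, we have $S/2\le\Lambda(B)\le8S$.*

*Proof.* (a) Homogeneity is clear. Monotonicity follows by summation by parts, since $c_k+c_{k+1}$ is positive and decreasing. The upper bound follows from $c_k+c_{k+1}\le c_k^2/(c_k-c_{k+1})$. For the lower bounds take $c=(1,c_1)$ with $c_1\to0$, and $c=(4,2,1)$.

(b) We use $\kappa^2=\kappa+4$. For the sequence $(0,1,1,\dots)$ and $\lambda=1/\kappa$, recursion (6) gives $a_0^*=A_0^*=2$. For $k\ge1$ it gives $a^*_k=1+\sqrt{5-\kappa}=\kappa$ and $A_k^*=2$. With (a), this proves the upper bound. For the lower bound take $c_0=2$ and $c_k=q^{k-1}$ for $1\le k\le N+1$. The numerator of (5) is $(2\kappa-1)(1-q^N)$. The denominator is at most $4+\kappa^2=\kappa(2\kappa-1)$.

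(c) For the lower bound take $N=k$ and $c_j=2(k+1)-j$. For the upper bound, by (a) it suffices to show $\Lambda(1,2,3,\dots)\le4$. Run (6) with $B_k=k+1$ and $\lambda=4$. If $A^*_{k-1}\ge k(k+1)/8$, the radicand is at least $k^2/4$. Hence $A^*_k\ge k(k+1)/8+(k+3)/4\ge(k+1)(k+2)/8$, and induction completes the proof. ∎

## Appendix B. Upper Bounds

Write $g_k=\nabla F(y_k)$, $\Delta_k=F(y_k)-F(w^*)$, $e_k=\hat g_k-g_k$ and $v_k=\mathbb E\|e_k\|^2$. Put $A_{-1}=\gamma_{-1}=0$.

**Lemma B.1.** *Suppose $\mathbb E[e_k\mid\hat g_0,\dots,\hat g_{k-1}]=0$, $v_k<\infty$, $a_k>0$ and $A_k\ge\gamma_k\ge0$, with $A_k>\gamma_k$ whenever $v_k>0$. Then for every $k_1$ the iteration (1) satisfies*

$$\sum_{k=0}^{k_1}(A_{k-1}+a_k-A_k)\,\mathbb E\Delta_k\le\frac{C^2}2+\frac12\sum_{k=0}^{k_1}E_k,$$

*where*

$$E_k=(a_k^2-a_k-\gamma_{k-1}-\gamma_k)\,\mathbb E\|g_k\|^2+\Big(a_k^2+\frac{\gamma_k^2}{A_k-\gamma_k}\Big)v_k$$

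*and the second term is read as zero if $v_k=0$.*

*Proof.* A convex function with 1-Lipschitz gradient satisfies

$$F(y)-F(y')\le\langle\nabla F(y),y-y'\rangle-\tfrac12\|\nabla F(y)-\nabla F(y')\|^2 .$$

Apply this to $(y_k,w^*)$ with weight $a_k$ and to $(y_k,y_{k-1})$ with weight $A_{k-1}$. With $d_k=g_k-g_{k-1}$, the update (1) gives

$$\begin{aligned}(A_{k-1}+a_k)\Delta_k-A_{k-1}\Delta_{k-1}\le{}&a_k\langle g_k,z_k-w^*\rangle-\tfrac{a_k}2\|g_k\|^2\\&-\gamma_{k-1}\langle g_k,\hat g_{k-1}\rangle-\tfrac{A_{k-1}}2\|d_k\|^2.\end{aligned}\tag{8}$$

For $k=0$ the second line is absent. For $k\ge1$ it equals

$$-\tfrac{\gamma_{k-1}}2\big(\|g_k\|^2+\|g_{k-1}\|^2\big)-\gamma_{k-1}\langle g_{k-1},e_{k-1}\rangle-\gamma_{k-1}\langle d_k,e_{k-1}\rangle-\tfrac{A_{k-1}-\gamma_{k-1}}2\|d_k\|^2.$$

The second term has mean zero. By completing the square, the last two together have mean at most $\gamma_{k-1}^2v_{k-1}/(2(A_{k-1}-\gamma_{k-1}))$. Unbiasedness also gives

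$$\mathbb E\,a_k\langle g_k,z_k-w^*\rangle=\tfrac12\mathbb E\|z_k-w^*\|^2-\tfrac12\mathbb E\|z_{k+1}-w^*\|^2+\tfrac{a_k^2}2\big(\mathbb E\|g_k\|^2+v_k\big).$$

Let $V_k=\mathbb E\big[A_k\Delta_k-\frac{\gamma_k}2\|g_k\|^2+\frac12\|z_{k+1}-w^*\|^2\big]$. Taking expectations in (8) yields

$$\begin{aligned}&(A_{k-1}+a_k-A_k)\mathbb E\Delta_k+V_k-V_{k-1}\\&\qquad\le\tfrac12(a_k^2-a_k-\gamma_{k-1}-\gamma_k)\mathbb E\|g_k\|^2+\tfrac12a_k^2v_k+\frac{\gamma_{k-1}^2v_{k-1}}{2(A_{k-1}-\gamma_{k-1})},\end{aligned}$$

with the last term absent for $k=0$. Now sum over $k$. We have $V_{-1}\le C^2/2$, and $V_{k_1}\ge0$ because $\Delta_k\ge\frac12\|g_k\|^2$. ∎

### A. Upper bound in Theorem V.1

Run (6) with $\lambda=\Lambda:=\Lambda(B)$. Take $a_k=a_k^*$ and $A_k=\gamma_k=A_k^*$, and stay in the warm-up phase throughout. Since $\sigma=0$, the $y_k$ are deterministic and $v_k=0$. By (7), $E_k=0$. The weights in Lemma B.1 are $B_k/\Lambda$. Therefore $\mathbb ER(T)=\sum_kB_k\Delta_k\le\Lambda C^2/2$. ∎

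### B. Upper bound in Theorem V.2

Fix $0<\delta\le1/4$. We show that

$$R^*\le(1+6\delta)H(\Lambda(B))\quad\text{for all }T\ge M(\delta,\rho,\bar\tau),\tag{9}$$

with no condition on $\sigma$. Set

$$\nu=\bar\tau+1,\qquad\ell=\lceil2\nu/\delta\rceil,\qquad k_0=1+\lceil48\rho^2\ell^2/\delta^2\rceil,\qquad k_1=k_0+\lfloor T/\ell\rfloor,$$

and assume $T\ge\nu k_0$. Only $y_0,\dots,y_{k_1}$ can be scored. To define all of them, we let the run continue beyond epoch $T$.

*Size of $\Lambda$.* For $t\ge1$, epoch $t+\bar\tau$ uses a parameter of index at least $t$, so $D(t+\nu)\ge D(t)+1$. Hence each depth is scored in at most $2\nu$ epochs. Depth rises in steps of one, and only through an epoch evaluated at the current depth. Hence each depth $1\le k<k_0$ is scored at least once. So $B_k\le2\nu\bar b$ for all $k$, and $B_k\ge\bar b$ for $1\le k<k_0$. By Lemma A.2(a),

$$\bar b/4\le\Lambda\le2\nu\bar b.$$

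Let $\eta$ attain the minimum in (3), and put $s=\eta\Lambda\in(0,1]$. Then $\eta\bar b\le4$ and $s\le2\nu\eta\bar b$.

*Regret in terms of the $y_k$.* Condition on the staleness sequence. The estimates $\hat g_k$ then use fixed, disjoint, successive sets of epochs: one epoch each for $k<k_0$, and $\ell$ epochs each afterwards. So they are conditionally unbiased, and the law of $(y_k)$ does not depend on the staleness sequence. Each minibatch size is independent of the parameter against which it is scored. A steady-phase point is scored in at most $\ell+2\bar\tau\le(1+\delta)\ell$ epochs. Therefore

$$\mathbb ER(T)\le\sum_{k<k_0}B_k\mathbb E\Delta_k+(1+\delta)\ell\bar b\sum_{k=k_0}^{k_1}\mathbb E\Delta_k.\tag{10}$$

*Warm-up coefficients.* Take $a_k^*,A_k^*$ from (6) with $\lambda=\Lambda$. For $0\le k<k_0$ set

$$a_k=sa_k^*,\qquad\gamma_k=s^2A_k^*,\qquad A_k=sA_k^*+\delta s+\delta\eta\sum_{j\le k}B_j.$$

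The weight in Lemma B.1 is then $(1-\delta)\eta B_k-\delta s\mathbf 1\{k=0\}$. By (7), the coefficient of $\mathbb E\|g_k\|^2$ in $E_k$ is $(s^2-s)a_k^*\le0$. Also $A_k-\gamma_k\ge\delta s$ and $v_k\le\rho\sigma^2/\bar b$. Thus

$$E_k\le s^2\big((a_k^*)^2+(A_k^*)^2/\delta\big)\rho\sigma^2/\bar b .$$

By (6), $a_k^*$ and $A_k^*$ are at most their values for $B=0$, which depend on $k$ alone. Using $s\le2\nu\eta\bar b$, we obtain

$$\sum_{k<k_0}E_k\le M_1\eta^2\sigma^2\bar b,\qquad M_1=M_1(\delta,\rho,\bar\tau).\tag{11}$$

*Steady coefficients.* For $k\ge k_0$ set

$$a_k=a:=\eta\ell\bar b,\qquad\gamma_k=\gamma:=3\rho a^2,\qquad A_k=A:=A_{k_0-1}.$$

The weight in Lemma B.1 is $a$. Since $a\le4\ell$,

$$A\ge\delta\eta\bar b(k_0-1)\ge48\rho^2\ell a/\delta\ge12\rho^2a^2/\delta.$$

Hence $A-\gamma\ge9\rho^2a^2/\delta$ and $\gamma^2/(A-\gamma)\le\delta a^2$. The number of samples in $\hat g_k$ has mean $\ell\bar b$ and variance at most $\ell\rho\bar b^2$. So $v_k\le\sigma^2/(\ell\bar b)+\rho\,\mathbb E\|g_k\|^2$, and

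$$E_k\le a^2\big(1-3\rho+(1+\delta)\rho\big)\mathbb E\|g_k\|^2+\frac{(1+\delta)a^2\sigma^2}{\ell\bar b}\le(1+\delta)\eta^2\sigma^2\ell\bar b.\tag{12}$$

*Conclusion.* Insert (11) and (12) in Lemma B.1 and use $s\Delta_0\le C^2/2$. This gives

$$(1-\delta)\sum_{k<k_0}B_k\mathbb E\Delta_k+\ell\bar b\sum_{k=k_0}^{k_1}\mathbb E\Delta_k\le\frac{(1+\delta)C^2}{2\eta}+\frac{\eta\sigma^2\bar b}2\big[(1+\delta)(T+\ell)+M_1\big].$$

If $\delta T\ge2\ell+M_1$, the right side is at most $(1+2\delta)H(\Lambda)$. By (10),

$$\mathbb ER(T)\le\frac{(1+\delta)(1+2\delta)}{1-\delta}H(\Lambda)\le(1+6\delta)H(\Lambda).\qquad∎$$

## Appendix C. Lower Bounds

Fix $c_0>\dots>c_{N+1}>0$, $\theta\in(0,1)$, and orthonormal vectors $u_0,\dots,u_N\in\mathbb R^d$. Put

$$G_k=\sqrt{\theta(c_k-c_{k+1})},\qquad G=\max_kG_k,\qquad r^2=\sum_{k=0}^Nc_k^2/G_k^2.$$

For $0\le k\le N$ define

$$\varphi_k(v)=\max\Big\{0,\ G(\|v\|-r),\ \max_{j\le k}\big(c_j-G_j\langle u_j,v\rangle\big)\Big\},$$

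$$\Phi_k(w)=\min_v\Big[\varphi_k(v)+\tfrac12\|v-w\|^2\Big].$$

We call $\Phi=\Phi_N$ a *chain*, and we put $\Phi_k=\Phi$ for $k>N$.

As a Moreau envelope, $\Phi_k$ is convex with 1-Lipschitz gradient. If $v$ attains the minimum, then $\nabla\Phi_k(w)=w-v\in\partial\varphi_k(v)$, so $\|\nabla\Phi_k\|\le G$. The chain is nonnegative and vanishes at $\sum_j(c_j/G_j)u_j$, a point of norm $r$.

**Lemma C.1.** *There is $\zeta>0$, depending only on $c$ and $\theta$, such that the following holds. If $k\le N$ and $|\langle u_j,w\rangle|\le\zeta\|w\|$ for all $j\ge k$, then*

$$\Phi(w)=\Phi_k(w),\qquad\nabla\Phi(w)=\nabla\Phi_k(w),\qquad\Phi(w)\ge\tfrac12(c_k+c_{k+1}).$$

*Proof.* Let

$$\omega=(1-\theta)\min_j(c_j-c_{j+1}),\qquad r_1=2(r+G+c_0/G),\qquad\zeta=\min\Big\{\frac12,\frac{\omega}{2Gr_1}\Big\}.$$

Let $v$ attain $\Phi_k(w)$. The norm piece is inactive at the origin. So the condition $w-v\in\partial\varphi_k(v)$ gives $(1+\beta)v=w+\sum_{j\le k}\lambda_jG_ju_j$ for some $\beta\ge0$ and $\lambda_j\in[0,1]$. Hence

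$$\langle u_k,v\rangle\le\zeta\|w\|+G_k,\qquad|\langle u_j,v\rangle|\le\zeta\|w\|\quad(j>k).$$

Suppose $\|w\|\le r_1$. At $v$, each affine piece with $j>k$ is at most $c_{k+1}+\omega/2$. The $k$-th piece is at least $c_k-G_k^2-\omega/2\ge c_{k+1}+\omega/2$.

Suppose $\|w\|>r_1$. At $v$, each affine piece with $j>k$ is at most $c_0+G\|w\|/2$. Since $\|v-w\|\le G$, the norm piece is at least $G(\|w\|-G-r)\ge c_0+G\|w\|/2$.

In both cases $\varphi_N(v)=\varphi_k(v)$. As $\varphi_N\ge\varphi_k$ everywhere, $v$ also attains $\Phi(w)$. This proves the two equalities.

In the second case $\Phi(w)\ge\varphi_N(v)\ge c_0$. In the first case, $\Phi$ dominates the envelope of its $k$-th piece, so

$$\Phi(w)\ge c_k-G_k\langle u_k,w\rangle-\tfrac12G_k^2\ge c_k-\tfrac12(\omega+G_k^2)\ge\tfrac12(c_k+c_{k+1}).\qquad∎$$

### A. Two chains in one instance

Take a chain $\Phi$ as above. Take a second chain $\Psi$ with levels $c'_0>\dots>c'_K>0$, directions $u'_0,\dots,u'_{K-1}$, largest slope $G'$ and radius $r'$. On $\mathbb R^d\times\mathbb R^d$ define

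$$f\big((w_1,w_2),x\big)=\Phi(w_1)+\frac xp\Psi(w_2),\qquad x\sim\text{Bernoulli}(p).$$

Then $F=\Phi+\Psi$ has minimum value zero. This is an instance provided $r^2+r'^2\le C^2$ and $G'^2/p\le\sigma^2$. The first chain is revealed at one link per round trip. The second is revealed at one link per rare sample at most.

Fix a scheme, and draw the two orthonormal families independently and uniformly. Let $S(t)$ count the samples with $x=1$ in epochs before $t$. Condition on the schedule, all samples and the scheme's own randomness, so that $D(t)$ and $S(t)$ are fixed.

Consider an auxiliary run in which every evaluation at $w(t)$ uses $\Phi_{D(t)}$ and $\Psi_{S(t)}$ in place of $\Phi$ and $\Psi$. In this run, $w(t)$ depends only on the $u_j$ with $j<D(t)$ and the $u'_j$ with $j<S(t)$. This follows by induction on $t$ from two facts:

- The results of epoch $t$ involve $u_j$ only for $j\le D(t-\tau(t))<D(t+1)$.
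- They involve the second chain only if some sample of that epoch has $x=1$. In that case they involve $u'_j$ only for $j\le S(t-\tau(t))<S(t+1)$.

Given the vectors on which $w(t)$ depends, each $u_j$ with $j\ge D(t)$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Markov's inequality,

$$\mathbb P\big(|\langle u_j,w_1(t)\rangle|>\zeta\|w_1(t)\|\big)\le\frac1{\zeta^2(d-N)}.$$

The same argument applies to the second chain. Take a union bound over $j$ and $t\le T+1$. With probability $1-O(1/d)$, the hypothesis of Lemma C.1 holds at every $w(t)$, with $k=D(t)$ for $\Phi$ and $k=S(t)$ for $\Psi$. The bound is uniform in the scheme and in the conditioning.

On this event the auxiliary results are the true results, so the two runs coincide. Moreover,

$$F(w(t))\ge\tfrac12(c_{D(t)}+c_{D(t)+1})\mathbf 1\{D(t)\le N\}+c'_K\mathbf 1\{S(t)<K\}.\tag{13}$$

The worst instance is at least as bad as the average over the directions. Letting $d\to\infty$, we see that $R^*$ is at least the expected sum of the right side of (13) over all scored samples. Either chain may be omitted.

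The first chain contributes $\frac12\sum_{k\le N}B_k(c_k+c_{k+1})$. Scale $c$ so that $r=C_1$. The contribution is then $\theta C_1^2/2$ times the quotient in (5). It can therefore be made arbitrarily close to $\Lambda(B)C_1^2/2$.

### B. Lower bound in Theorem V.1

Omit the second chain and take $C_1=C$. ∎

### C. Lower bound in Theorem V.2

Fix $0<\delta\le1/4$ and $C_1,C_2\ge0$ with $C_1^2+C_2^2=C^2$. Let $K=\lceil\delta^{-3}\rceil$ and assume $T\ge\rho K$. Set

$$p=\frac{(1-\delta)K}m,\qquad G'=\sigma\sqrt p,\qquad c'_j=\frac{C_2G'}{\sqrt K}-2jG'^2.$$

Here $p<1$ because $m\ge T\ge K$. We have

$$mc'_K\ge(1-\delta)\sigma C_2\sqrt m-2K^2\sigma^2.$$

Suppose $c'_K>0$, and build the second chain with $\theta=1/2$. All its slopes equal $G'$, and $r'\le C_2$. So the construction gives an instance.

The count $S(T+1)$ has mean $(1-\delta)K$. Its variance is at most $pm+p^2T\rho\bar b^2\le K+\rho K^2/T\le2K$. By Chebyshev's inequality, $\mathbb P(S(T+1)\ge K)\le2/(\delta^2K)\le2\delta$.

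Each $b(t)$ is independent of $S(t)$ and is scored against a parameter of index at most $t$. Since $S$ is nondecreasing, the second chain contributes at least $(1-2\delta)mc'_K$. Hence

$$R^*\ge\tfrac12\Lambda(B)C_1^2+(1-3\delta)\sigma C_2\sqrt m-2K^2\sigma^2.$$

If $c'_K\le0$, this inequality follows from the first chain alone.

Maximize over $C_1,C_2$ using (3). Since $H(\Lambda)\ge\sigma C\sqrt m$, we conclude that

$$R^*\ge(1-4\delta)H(\Lambda(B))\quad\text{if }T\ge\rho K\text{ and }\sigma\le\frac{\delta C\sqrt m}{2K^2}.\tag{14}$$

No bound on the staleness was used. Together with (9), this proves Theorem V.2. ∎

## Appendix D. Proofs of Theorem IV.1 and Corollary V.3

By (3), $H$ is nondecreasing in $\Lambda$ and in $m$. Multiplying either by a factor $\alpha\ge1$ multiplies $H$ by at most $\alpha$.

### A. Proof of Theorem IV.1

Put $\Lambda_\tau=(\tau+1)\bar b/\kappa$ and $N=\lfloor T/(\tau+1)\rfloor\ge1$. For constant staleness $D(t+1)=\lceil t/(\tau+1)\rceil$, so every $B_k$ is at most $(\tau+1)\bar b$.

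On the worker side, $B_0=(\tau+1)\bar b$, and Lemma A.2(a) gives $\Lambda(B)=\Lambda_\tau$. On the master side, $B_0=0$ and $B_1=\dots=B_N=(\tau+1)\bar b$. Lemma A.2(b) then gives $(1-q^N)\Lambda_\tau\le\Lambda(B)\le\Lambda_\tau$. The lower bound in (4) now follows from (14).

For the upper bound we must remove the dependence on $\bar\tau$ in (9). We do so by merging epochs. Let

$$h=1+\lfloor\delta\tau\rfloor,\qquad\tau'=\lceil\tau/h\rceil\le\lceil1/\delta\rceil,\qquad h_0=\tau'h-\tau\in[0,h-1],\qquad T'=\lceil T/h\rceil.$$

Group the epochs into blocks of $h$. By convexity of $b^2$ and $1/b$, the block minibatches are $\rho$-regular with mean $h\bar b$. Let $w'(\cdot)$ be the scheme of Appendix B for $T'$ blocks with staleness $\tau'$, and set

$$w(t+1)=w'\big(1+\lfloor(t-h_0)/h\rfloor\big).$$

This uses only blocks completed by epoch $t$. Every epoch $t$ of block $j$ is evaluated at $w(t-\tau)=w'(j-\tau')$. So the block system is simulated faithfully.

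The worker-side regret is at most that of $w'$. On the master side, each $w'(j+1)$ with $1\le j\le T'$ is scored in at most $h$ epochs. In addition, the origin is scored in at most $h_0+h-1\le2\delta\tau$ epochs. This adds at most $\delta\tau\bar bC^2\le2\kappa\delta H(\Lambda_\tau)$ to the expected regret of $w'$.

Finally,

$$(\tau'+1)h\le(1+2\delta)(\tau+1),\qquad T'h\le(1+\delta)T,\qquad T'\ge T/(\tau+1).$$

So (9) applies to the block system once $T/(\tau+1)\ge M(\delta,\rho,\lceil1/\delta\rceil)$. It gives

$$R^*\le\big[(1+6\delta)(1+2\delta)(1+\delta)+2\kappa\delta\big]H(\Lambda_\tau).$$

Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. ∎

### B. Proof of Corollary V.3

For $k\ge1$ let $t_k$ be the first index of depth $k$. The event $\{t_k=t\}$ is determined by $\tau(1),\dots,\tau(t-1)$. We have $D(t_k+j)=k$ exactly when $\tau(t_k+i)>i$ for all $0\le i<j$. So the expected number of indices of depth $k$ is $\mu$.

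All these indices are at most $1+k(\bar\tau+1)$. Thus $B_0=0$ and $B_k\le\mu\bar b$, with equality for $1\le k\le T/(\bar\tau+1)$. Lemma A.2(b) and Theorem V.2 give the claim. Bounding each nonempty product in $\mu$ by its last factor gives $\mu\le1+\sum_{j\ge1}\mathbb P(\tau(1)\ge j)=1+\mathbb E\,\tau(1)$. ∎
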